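# The minimum fraction of cheating sellers in the trust game with rare image scorers

Claude

*Autonomous unpublished manuscript*

## Abstract

A reputation system can discipline sellers only if some buyers rate them informatively. Masuda and Nakamura showed that a modest fraction of such buyers, called image scorers, sustains cooperation in the trust game, and they suggested that reputations for buyers add little. We determine how far their result can be improved by redesigning the system. As in their model, each seller always cooperates or always cheats, and ratings and purchases are subject to errors. We optimize over all local reputation systems in an infinite population whose records start blank in each generation of $T$ rounds, and we let $T\to\infty$. Let the fraction of image scorers be $T^{-\beta}$. For $0<\beta<1/2$, the minimum equilibrium fraction of cheaters decays faster than any power of $T$, and records of buyers do not improve its logarithm to leading order. For $\beta>1$, no system supports cooperation. For $1/2<\beta<1$, cooperation is impossible with records of sellers alone but possible if buyers also have records. In this range, the minimum fraction of cheaters is asymptotic to $\sqrt{\log T/T}$ times an explicit constant, which is determined by the Ingster–Donoho–Jin boundary of sparse signal detection. Cheaters cannot be rarer because image scorers are recognizable only by their complaints about cheaters. The bounds are attained asymptotically at locally stable equilibria of systems that display only two labels.

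## Introduction

A buyer in an online marketplace pays a stranger before seeing the goods. What protects the buyer is the seller's concern for future sales [1], and this concern is created by the ratings of other buyers. Ratings are an imperfect instrument, however. Many buyers leave none, and the ratings that are left are overwhelmingly positive [2].

Masuda and Nakamura built this imperfection into an evolutionary model of the trust game [3]. A fraction $\theta$ of the buyers are image scorers, who report what the seller did. The others are indifferent scorers, who approve of every seller. Reports are reversed with probability $\mu$, and a seller's reputation is the latest report. A stable cooperative equilibrium exists when $\theta$ exceeds a positive threshold, and the fraction of cheating sellers in it is $\mu/[2\mu+(1-2\mu)\theta]$. The authors concluded that few scorers are needed and that reputations for buyers may be of little use.

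Other theories of seller reputation address different questions. Dellarocas showed that, for a forward-looking seller, displaying a longer history does not raise the maximum efficiency [4]. Recent models consider a platform that can adjust the accuracy of its ratings [5] or a market in which certification complements reputation [6]. To our knowledge, the best possible performance of a reputation system with rare informative raters has not been determined in an evolutionary model.

The statistical side of the problem is familiar from crowdsourcing, where estimating the reliability of each rater [7] can reduce the number of ratings needed per item from order $\theta^{-2}$ to order $\theta^{-1}$ [8]. In that literature, the proportion of bad items is given. In a market, it responds to the reputation system. A successful system makes cheaters rare, and an image scorer who meets no cheaters behaves exactly like an indifferent scorer. The system therefore removes the evidence on which it depends. How few image scorers suffice under this feedback? When do records of buyers help? How much cheating must remain?

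We answer these questions for long generations. We retain the two seller strategies of Ref. [3] and optimize over all local reputation systems that start each generation without records. The main result (Proposition 2) consists of lower bounds on the equilibrium fraction of cheaters and of stable equilibria that match them. When $\theta=T^{-\beta}$ with $1/2<\beta<1$, we obtain the minimum including its leading constant.

## Model

### Trust game

We use the game of Ref. [3]. If the buyer does not buy, both players obtain 0. A purchase from a cooperative (C) seller gives $r$ to both players, where $0<r<1$. A purchase from a defective (D) seller gives 1 to the seller and $-1$ to the buyer. We denote the fraction of D sellers by $f$ and set $x=1-f$.

The buyer's intended action is reversed with probability $0<\epsilon<1/2$. We represent this error by an independent uniform variable $U\in[0,1]$ for each meeting. A buyer who intends to buy does so if $U\le1-\epsilon$, and a buyer who intends to refuse buys if $U\le\epsilon$. We assume $r(1-\epsilon)>\epsilon$, because otherwise C can never earn more than D.

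A generation consists of $T$ rounds. In each round, buyers and sellers are matched one to one at random. We take the limit of infinite population size first. The meetings then form an infinite tree in which each player has one edge for each round, and the attributes of different players are independent.

### Scoring types

Each buyer is an image scorer with probability $0<\theta<1$ and an indifferent scorer otherwise. The scoring type is fixed during a generation, is independent of the buyer's strategy, and is not observed by the system.

Assign the *type* $z=1$ to D sellers and image scorers, and $z=0$ to C sellers and indifferent scorers. After a purchase, the buyer reports good ($Y=0$) or bad ($Y=1$), with error probability $0<\mu<1/2$. Given the types, the reports are independent, and

$$\Pr(Y=1)=\mu+(1-2\mu)\,z_{\rm seller}\,z_{\rm buyer}.\tag{1}$$

Equation (1) is symmetric in the two players.

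### Reputation systems

Before a meeting in round $t$, the system shows the buyer a label from a finite set. A *local system* of radius $\ell$ may use the meetings that can be reached from either player along a path of at most $\ell$ meetings of rounds $1,\dots,t-1$. The label is any function of $t$, of this neighborhood with its labels, purchases, and reports, and of independent random numbers attached to players and meetings. The rule is the same for all players. The rule, the label set, and the finite radius may depend arbitrarily on $T$ and the other parameters.

This class includes all systems in which buyers and sellers carry records of any size that are updated when they meet. It also includes systems that reweight old reports by any finite number of iterations along the network. Below, "system" means a local system.

A system is *seller-only* if the only meetings that it uses are the seller's own. The system of Ref. [3] is seller-only.

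### Strategies

A buyer's strategy specifies, for each label, whether to intend to buy. The strategy Buy always intends to buy. With two labels, G and B, the other strategies are Disc (buy only at G), AntiDisc (only at B), and NoBuy.

A *state* consists of $f$ and the frequencies $y_i$ of the buyer's strategies. We denote the expected payoffs per round by $P_{\rm C}$, $P_{\rm D}$, and $P_i^{\rm b}$. They are polynomials in the state because each payoff depends on finitely many players. The replicator dynamics are

$$\dot y_i=y_i\left(P_i^{\rm b}-\overline{P^{\rm b}}\right),\qquad \dot f=-f(1-f)(P_{\rm C}-P_{\rm D}),$$

where $\overline{P^{\rm b}}$ is the buyers' mean payoff.

We call a Nash equilibrium *cooperative* if $f<1$. Let $\phi$ be the infimum of $f$ over all systems and all their cooperative equilibria. Let $\phi_1$ be the same infimum over seller-only systems.

## Results

Throughout, $r$, $\mu$, and $\epsilon$ are fixed, $\theta$ depends on $T$, and limits refer to $T\to\infty$. We set

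$$\chi=\frac{(1-\epsilon)(1-2\mu)^2}{\mu(1-\mu)},\qquad \tau=\frac{r(1-\epsilon)-\epsilon}{1-2\epsilon},\qquad S=\frac{\chi\tau T}{2}.$$

The constant $\chi$ measures the information in one meeting. The constant $\tau\in(0,1)$ is the fraction of a generation for which a cheater can be trusted without earning more than a fully trusted C seller.

### Payoffs

Let $R_{\rm C}$ and $R_{\rm D}$ be the expected fractions of rounds in which the buyer intends to refuse a C and a D seller, respectively. Then

$$P_{\rm C}=r[1-\epsilon-(1-2\epsilon)R_{\rm C}],\qquad P_{\rm D}=1-\epsilon-(1-2\epsilon)R_{\rm D},\tag{2}$$

which gives

$$P_{\rm C}-P_{\rm D}=(1-2\epsilon)[R_{\rm D}-rR_{\rm C}-(1-\tau)].\tag{3}$$

The buyers' mean payoff is $xP_{\rm C}-fP_{\rm D}$, whereas Buy earns $(1-\epsilon)(rx-f)$ under any system. Therefore,

$$\overline{P^{\rm b}}-P^{\rm b}_{\rm Buy}=(1-2\epsilon)(fR_{\rm D}-rxR_{\rm C}).\tag{4}$$

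We call a state *viable* if the quantities in Eqs. (3) and (4) are both nonnegative. Every cooperative equilibrium is viable.

### Likelihood ratios

Call a meeting *open* if $U\le1-\epsilon$. Every purchase occurs in an open meeting. We draw a report according to Eq. (1) for every open meeting, whether or not it is filed. The *data* of a finite subtree are the values of $U$ in its meetings and the reports in its open meetings. The distribution of the data depends neither on the system nor on the buyers' strategies.

Consider a finite subtree whose root has type $z$ with $\Pr(z=1)=u$, where $u=f$ or $\theta$. Let $p$ be the posterior probability of $z=1$ given the data. Let $L$ be the likelihood ratio of the data for $z=1$ against $z=0$, and let $E_0$ denote expectation given $z=0$.

For a child $j$ of the root, let $p_j$ be the posterior of $j$ computed from the subtree rooted at $j$. Given the data of that subtree, the report between the root and $j$ is bad with probability $\mu+(1-2\mu)zp_j$. Hence

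$$L=\prod_j(1+p_j\xi_j),\qquad \xi_j=\mathbf 1\{\text{the meeting with }j\text{ is open}\}\,\frac{(1-2\mu)(Y_j-\mu)}{\mu(1-\mu)}.$$

Given $z=0$, all the $p_j$ and $\xi_j$ are independent, each $p_j$ has its unconditional distribution, $E_0\xi_j=0$, and $E_0\xi_j^2=\chi$. It follows that

$$E_0L^2=\prod_j\left(1+\chi Ep_j^2\right).\tag{5}$$

For $u<1$ and $0<s\le1$, we have $p\le\min\{1,uL/(1-u)\}\le[uL/(1-u)]^s$. Because $Ep^2=E[zp]=uE_0[Lp]$, we obtain

$$Ep^2\le\frac{u^{1+s}}{(1-u)^s}\prod_jE_0(1+p_j\xi_j)^{1+s}.\tag{6}$$

Now fix a seller, and let $I_t$ indicate that the buyer met in round $t$ intends to refuse. By induction on $t$, $I_t$ is a function of the buyers' strategies, the system's random numbers, and the data of two finite trees of earlier meetings. One tree is rooted at the seller and the other at the buyer. The trees are disjoint, and each of their vertices has fewer than $t$ children. For a seller-only system, a seller's tree of height at most one suffices.

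All the inputs other than the data of the seller's tree are jointly independent of these data and the seller's type. If $p^{(t)}$ and $L^{(t)}$ refer to the seller's tree, we thus have

$$E[zI_t]=E[p^{(t)}I_t],\qquad E[I_t\mid z=1]=E_0[L^{(t)}I_t].\tag{7}$$

The second identity gives $|R_{\rm D}-R_{\rm C}|\le\max_tE_0|L^{(t)}-1|$. Equation (2) and the Cauchy–Schwarz inequality then yield

$$P_{\rm D}-P_{\rm C}\ge(1-r)\epsilon-\max_t\sqrt{E_0(L^{(t)})^2-1}.\tag{8}$$

### Absence of cooperation

**Proposition 1:** If $\theta T\to0$, then, for large $T$, no system has a cooperative equilibrium. If $\theta^2T\to0$, then, for large $T$, no seller-only system has one.

### Proof of Proposition 1

A buyer's posterior satisfies $Ep_j^2\le Ep_j=\theta$. Equation (5) gives $E_0(L^{(t)})^2\le\exp(\chi\theta T)$. In a tree of height one, $p_j=\theta$, and the bound improves to $\exp(\chi\theta^2T)$. In either case, Eq. (8) implies $P_{\rm D}>P_{\rm C}$ in every state for large $T$. ∎

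### Minimum fraction of cheaters

Define

$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2\le\beta\le3/4,\\ \left(1-\sqrt{1-\beta}\right)^2,&3/4\le\beta<1.\end{cases}$$

This increasing function from $[1/2,1)$ onto $[0,1)$ is the detection boundary for sparse normal mixtures, due to Ingster [9] and Donoho and Jin [10].

**Proposition 2:** Assume $\theta\to0$.

1. If $\theta^2T\to\infty$, then $\log\phi_1\sim-S\theta^2$.

2. If $\theta=T^{-\beta+o(1)}$ with $1/2<\beta<1$, then
$$\phi\sim\sqrt{\frac{\rho(\beta)\log T}{S}}=\sqrt{\frac{2\rho(\beta)}{\chi\tau}\,\frac{\log T}{T}}.$$

3. If $\theta=T^{-1/2+o(1)}$ and $S\theta^2/\log T\to\alpha\in[0,1)$, then $\phi=T^{-\rho^{-1}(\alpha)+o(1)}$.

4. If $\liminf S\theta^2/\log T\ge1$, then $\log\phi\sim-S\theta^2$.

The lower bounds hold for all viable states. The upper bounds hold even if we admit only systems with two labels and radius at most three, and only equilibria that are asymptotically stable under the replicator dynamics.

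In case 2, seller-only systems support no cooperation by Proposition 1, whereas records of buyers allow almost all sellers to cooperate. In case 3 with $\alpha>0$, records of buyers raise the decay exponent from $\alpha$ to $\rho^{-1}(\alpha)$. In case 4, they give no improvement on the logarithmic scale.

### Proof of Proposition 2

We first show that viability requires the system to recognize cheaters early, and that it cannot do so when they are too rare. We then construct the equilibria.

#### Recognition of cheaters

**Lemma 1:** Fix $\tau'\in(\tau,1)$ and let $n=\lfloor\tau'T\rfloor$. There is a constant $c>0$ such that, for large $T$, every viable state of every system satisfies $f>0$ and $\max_{t\le n}E(p^{(t)})^2\ge cf$.

*Proof.* Equations (3) and (4) give $R_{\rm D}\ge1-\tau$ and $xR_{\rm C}\le f/r$. If $f=0$, then $R_{\rm C}=0$, and Eq. (7) gives $R_{\rm D}=0$, a contradiction. Moreover,

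$$\sum_{t\le T}EI_t=T(xR_{\rm C}+fR_{\rm D})\le(1+1/r)fT.$$

The last $T-n$ rounds contain at most $T-n$ refusals, so Eq. (7) gives

$$\sum_{t\le n}E[p^{(t)}I_t]\ge f[TR_{\rm D}-(T-n)]\ge f(n-\tau T).$$

By the Cauchy–Schwarz inequality,

$$f^2(n-\tau T)^2\le(1+1/r)fT^2\max_{t\le n}E(p^{(t)})^2.$$

The claim follows because $n/T\to\tau'>\tau$. ∎

#### Limits on inference

The next lemma states that ignorance about each population perpetuates ignorance about the other, however deep the tree is. We call the two populations I and II, in either order, and denote their fractions of type 1 by $u$ and $v$.

**Lemma 2:** Let $u,v>0$ tend to zero, let $n\le T$, and fix $s\in(0,1]$ and $\delta>0$. Set

$$Z=u^s\exp\left[(1+\delta)s(1+s)\chi nv^2/2\right],$$

and suppose that

$$Tu\min\{1,Z\}\to0.\tag{9}$$

For large $T$, every finite tree with at most $n$ children per vertex satisfies $Ep^2\le2uZ$ if its root is in I, and $Ep^2\le2v^2$ if its root is in II. For trees of height at most one, the first bound holds without condition (9).

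*Proof.* We have $-1<-(1-2\mu)/(1-\mu)\le\xi_j\le(1-2\mu)/\mu$. Taylor's theorem therefore gives a constant $K=K(\mu,s)$ such that

$$E_0(1+p_j\xi_j)^{1+s}\le1+\tfrac12s(1+s)\chi Ep_j^2+KEp_j^3.\tag{10}$$

Choose $\eta\in(0,1)$ so small that $\frac12s(1+s)\chi\eta+8K\eta\le\frac12s(1+s)\chi\delta$. Take $T$ so large that

$$u\le\tfrac12,\qquad v\le\eta,\qquad \frac{\exp(2\chi Tu\min\{1,Z\})}{1-v}\le1+\eta.$$

We prove by induction on the height that $Ep^2\le2uZ$ in I and $Ep^2\le(1+\eta)v^2$ in II. Both bounds hold for a single vertex.

Suppose that the root is in II. Each child satisfies $Ep_j^2\le\min\{u,2uZ\}$. Equation (6), applied to this root with exponent 1 in place of $s$, gives

$$Ep^2\le\frac{v^2}{1-v}\exp(2\chi Tu\min\{1,Z\})\le(1+\eta)v^2.$$

Suppose that the root is in I. Each $p_j$ has mean $v$ and variance at most $\eta v^2$. Because $|p_j-v|\le1$,

$$Ep_j^3\le4v^3+4E|p_j-v|^3\le8\eta v^2.$$

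The right-hand side of Eq. (10) is thus at most $\exp[(1+\delta)s(1+s)\chi v^2/2]$, and Eq. (6) gives $Ep^2\le2uZ$. For height at most one, $p_j=v$, and only this last step is needed. ∎

We will use the following choice of $s$. Suppose that

$$u\le T^{-\beta+o(1)},\qquad \chi nv^2/2\le w\log T,\qquad w<\rho(\beta),\tag{11}$$

where $w$ and $\beta\in(1/2,1)$ are fixed. Take $s=1$ if $\beta\le3/4$, and $s=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ otherwise. In both cases, $s(1+s)\rho(\beta)=\beta(1+s)-1$. Choose $\delta$ such that $\Delta=s(1+s)[\rho(\beta)-(1+\delta)w]$ is positive. Then $Z\le T^{\beta-1-\Delta+o(1)}$, and hence

$$Z\to0,\qquad TuZ\to0.\tag{12}$$

#### Lower bounds

In each case, we assume that viable states violate the bound for infinitely many $T$ and work along this subsequence. We set $n=\lfloor\tau'T\rfloor$ with $\tau'$ slightly larger than $\tau$, so that $\chi n/2\le(\tau'/\tau)S$.

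*Case 2.* Suppose that $Sf^2\le w_0\log T$ for a fixed $w_0<\rho(\beta)$. Choose $\tau'$ such that $w=w_0\tau'/\tau<\rho(\beta)$. Equation (11) holds with $u=\theta$ and $v=f$. Equation (12) and Lemma 2 give $E(p^{(t)})^2\le2f^2$ for $t\le n$. Because $f\to0$, this contradicts Lemma 1.

*Case 3.* Suppose that $f\le T^{-\beta}$ for a fixed $\beta\in(\rho^{-1}(\alpha),1)$. Choose $\tau'$ and $w$ such that $\alpha\tau'/\tau<w<\rho(\beta)$. Equation (11) holds with $u=f$ and $v=\theta$. Equation (12) and Lemma 2 give $E(p^{(t)})^2\le2fZ=o(f)$ for $t\le n$, which contradicts Lemma 1.

*Cases 1 and 4.* Suppose that $f\le\exp[-(1+\eta)S\theta^2]$ for a fixed $\eta>0$. Set $u=f$ and $v=\theta$. Choose $s$, $\delta$, and $\tau'$ such that $(1+\delta)(1+s)\tau'/\tau\le1+\eta/2$. Then $Z\le\exp(-s\eta S\theta^2/2)\to0$. In case 4, $Tf\to0$, so condition (9) holds. In case 1, the trees have height at most one, so it is not needed. Again, Lemma 2 gives $E(p^{(t)})^2\le 2fZ=o(f)$ for $t\le n$, a contradiction.

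#### Screening and relay

From now on, $\tau'\in(0,\tau)$ is fixed, $n=\lfloor\tau'T\rfloor$, and $m=\lceil T/\log T\rceil$. Each of our systems begins with a trial period of at most $n+2m$ rounds, during which all sellers are labeled G. In a population of Buy and Disc, the purchases in this period are exactly the open meetings. During the trial, the system assigns hidden marks by two procedures.

In a *screening*, which occupies the first $n$ rounds, each player of one population accumulates the sum $W$ of $Y-\mu$ over the player's transactions. The player is marked if $W>h\sigma\sqrt n$, where $\sigma^2=(1-\epsilon)\mu(1-\mu)$ and $h$ is a threshold.

In a *relay*, which occupies $m$ further rounds, one population already carries marks. For each player of the other population, the system counts the number $M$ of transactions with marked partners and the sum $V$ of $Y-\mu$ over them. The player is marked if $V>\sqrt{M\log T}$. The outcome replaces any earlier mark of that player.

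**Lemma 3:** At the start of a relay, let $\pi$ be the probability that a partner is marked, and $\pi_1$ the probability that a partner is marked and of type 1. The relay marks a player of type 0 with probability at most $T^{-2}$. It marks a player of type 1 with probability tending to one if

$$\frac{m\pi_1^2}{\pi\log T}\to\infty.\tag{13}$$

*Proof.* The partners' marks are computed on disjoint branches of the tree. The partners' marks and types are therefore independent across partners and independent of the player's type.

For type 0, given $M$, the counted reports are independent with mean $\mu$. Hoeffding's inequality [11], $\Pr(V>a\mid M)\le e^{-2a^2/M}$ for $M\ge1$ and $a>0$, gives the first claim. No mark is assigned when $M=0$.

For type 1, $V$ has mean $m(1-\epsilon)(1-2\mu)\pi_1$ and variance at most $m\pi$. By Eq. (13), $V/EV\to1$ in probability. In addition, $E\sqrt{M\log T}\le\sqrt{m\pi\log T}=o(EV)$. Markov's inequality gives the second claim. ∎

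For the screening, we use the following consequence of Kolmogorov's exponential inequalities [12, Theorem 5.2.2]. Let $X_1,\dots,X_n$ be independent, identically distributed, centered, and bounded by a constant. Their distribution may depend on $n$, provided that their variance tends to $\sigma^2>0$. If $h\to\infty$ and $h=o(\sqrt n)$, then

$$\Pr\left(\sum_iX_i>h\sigma\sqrt n\right)=\exp[-(1+o(1))h^2/2].\tag{14}$$

Suppose that population I is screened and that $v\to0$. For type 0, the $n$ independent increments of $W$ have mean 0 and variance $\sigma^2$. For type 1, they have mean $(1-\epsilon)(1-2\mu)v$ and variance $\sigma^2+o(1)$, so that

$$E[W\mid z=1]=v\sqrt{\chi n}\;\sigma\sqrt n.\tag{15}$$

The threshold in the next lemma is the one that underlies the higher criticism test [10].

**Lemma 4:** Suppose that $u=T^{-\beta+o(1)}$ and $\chi nv^2/2\sim w\log T$, where $1/2\le\beta<1$ and $\rho(\beta)<w<1$. Screen population I with $h=\sqrt{2\gamma\log T}$, where $\gamma=\min\{4w,1\}$. The resulting marks satisfy Eq. (13).

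*Proof.* Set $\kappa=\beta+(\sqrt\gamma-\sqrt w)^2$. Because $\gamma>w$, Eqs. (14) and (15) give

$$\pi_1=T^{-\kappa+o(1)},\qquad \pi=\pi_1+T^{-\gamma+o(1)}.$$

We need $1-2\kappa+\min\{\gamma,\kappa\}>0$. It suffices to prove $2\kappa<1+\gamma$, which also implies $\kappa<1$.

If $w\le1/4$, this inequality reads $w>\beta-1/2$. It holds because $\rho(\beta)\ge\beta-1/2$. If $w>1/4$, it reads $\sqrt w>1-\sqrt{1-\beta}$. This follows from $w>\rho(\beta)$ when $\beta\ge3/4$ and from $\sqrt w>1/2$ otherwise. ∎

#### Stable equilibria with records of buyers

We use two systems. In both, the sellers marked in the last relay are labeled B from the end of the trial onward, and the others are labeled G. The parameters satisfy the assumptions of Lemma 4 when $f$ equals a target value $\bar f$.

*Radius two.* In case 2, and in case 3 with $\alpha=0$ (where we put $\beta=1/2$), fix $w\in(\rho(\beta),1)$ and set $\bar f=\sqrt{2w\log T/(\chi n)}$. Screen the buyers as in Lemma 4, and relay to the sellers.

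*Radius three.* In case 3 with $\alpha>0$, fix $\beta\in(1/2,\rho^{-1}(\alpha))$ and set $\bar f=T^{-\beta}$. Take $\tau'$ such that $w=\alpha\tau'/\tau>\rho(\beta)$. Screen the sellers as in Lemma 4, relay to the buyers, and relay back to the sellers. At $f=\bar f$, Lemmas 3 and 4 show that the buyers' marks satisfy $\pi_1\sim\theta$ and $\pi\le\theta+T^{-2}$. Equation (13) therefore holds for the second relay as well.

Let all buyers use Disc, and write $F(f)=P_{\rm C}-P_{\rm D}$. In both systems, Lemmas 3 and 4 give $R_{\rm C}\le T^{-2}$ for every $f$ and $R_{\rm D}\to1-\tau'$ at $f=\bar f$. By Eq. (3), $F(\bar f)>0$ for large $T$.

On the other hand, $F(1/T)<0$ for large $T$. Otherwise, we would have $R_{\rm D}\ge1-\tau$ at $f=1/T$, and Eq. (4) would be positive. That state would be viable, contrary to the lower bound already proved. Because $F$ is a polynomial, it has an isolated zero $f^*\in(1/T,\bar f)$ at which it changes from negative to positive.

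Next, consider the buyers. Let $Q_{\rm C}$ and $Q_{\rm D}$ be the expected fractions of rounds in which the two types of seller are labeled B. The label is computed on the seller's branch and does not depend on the current buyer. A buyer who buys with probabilities $b_{\rm G}$ and $b_{\rm B}$ at the two labels therefore earns

$$b_{\rm G}[rx(1-Q_{\rm C})-f(1-Q_{\rm D})]+b_{\rm B}[rxQ_{\rm C}-fQ_{\rm D}].\tag{16}$$

At $f^*$, we have $Q_{\rm C}\le T^{-2}$, $Q_{\rm D}\ge1-\tau$, and $1/T<f^*=o(1)$. The first bracket is positive, and the second is negative. Disc is thus the unique best reply, and the state is a cooperative equilibrium.

To prove stability, let $y$ be the total frequency of the strategies other than Disc. Choose $\eta>0$ so small that, for $|f-f^*|\le\eta$ and $y=0$, $F$ has no other zero and Disc is the unique best reply. Consider the region $|f-f^*|\le\eta$, $y\le\eta'$. For sufficiently small $\eta'>0$, continuity shows that $y$ decays exponentially in this region and that $\dot f$ points inward on the faces $f=f^*\pm\eta$. The region is therefore forward invariant, and it can be made arbitrarily small. As $y\to0$, $\dot f$ converges uniformly to $-f(1-f)F(f)$, which forces $f\to f^*$. The equilibrium is asymptotically stable.

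We conclude that $\phi\le\bar f$ for large $T$. Letting $w\downarrow\rho(\beta)$ and $\tau'\uparrow\tau$ proves case 2. For $\alpha=0$, we have $\bar f=T^{-1/2+o(1)}$. For $\alpha>0$, we let $\beta\uparrow\rho^{-1}(\alpha)$. This proves case 3.

#### Stable equilibria of seller-only systems

Suppose that $\theta\to0$ and $\theta^2T\to\infty$. Fix $\delta\in(0,1)$ and screen the sellers with $h=(1-\delta)\theta\sqrt{\chi n}$. By Eqs. (14) and (15) and Chebyshev's inequality, C and D sellers are marked with probabilities

$$q_{\rm C}=\exp\left[-(1+o(1))(1-\delta)^2(\tau'/\tau)S\theta^2\right],\qquad q_{\rm D}\to1.\tag{17}$$

After round $n$, a seller is labeled B as long as the mark remains. Each good report erases the mark with a small probability $\zeta>0$, which we choose after fixing $T$. This forgiveness will provide the damping needed for stability.

Consider a population of Buy and Disc, and let $b\in[\epsilon,1-\epsilon]$ be the mean probability of a purchase at B. For $i={\rm C},{\rm D}$,

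$$Q_i(b)=\frac{q_i}{T}\sum_{j=0}^{T-n-1}(1-\zeta g_ib)^j,\qquad g_{\rm C}=1-\mu,\quad g_{\rm D}=1-\mu-(1-2\mu)\theta.$$

The replicator dynamics reduce to

$$\dot b=(b-\epsilon)(1-\epsilon-b)(rxQ_{\rm C}-fQ_{\rm D}),\qquad \dot f=-f(1-f)H(b),$$

where

$$H(b)=(1-\epsilon-b)(Q_{\rm D}-rQ_{\rm C})-(1-r)(1-\epsilon).$$

At $\zeta=0$, $Q_{\rm D}-rQ_{\rm C}$ is independent of $b$ and tends to $1-\tau'>1-\tau$. For large $T$, $H$ is then linear with $H(\epsilon)>0>H(1-\epsilon)$. For small $\zeta>0$, it therefore has an interior zero $b^*$ with $H'(b^*)<0$. Define $f^*$ by

$$\frac{f^*}{1-f^*}=\frac{rQ_{\rm C}(b^*)}{Q_{\rm D}(b^*)}\le\frac{rq_{\rm C}}{q_{\rm D}},\tag{18}$$

where the inequality follows from $g_{\rm C}>g_{\rm D}$. For small $\zeta>0$, we also have

$$\frac{d}{db}\log\frac{Q_{\rm C}}{Q_{\rm D}}=-\frac{\zeta}{2}(g_{\rm C}-g_{\rm D})(T-n-1)+O(\zeta^2)<0.$$

The Jacobian at $(b^*,f^*)$ thus has the sign pattern

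$$\begin{pmatrix}-&-\\+&0\end{pmatrix},$$

so its trace is negative and its determinant is positive. In Eq. (16), the first bracket is positive and the second is zero. AntiDisc and NoBuy earn strictly less than Buy and Disc, which makes the two remaining eigenvalues negative. The state is an asymptotically stable cooperative equilibrium.

Letting $\delta\downarrow0$ and $\tau'\uparrow\tau$ in Eqs. (17) and (18) gives the upper bound in case 1. The upper bound in case 4 follows from $\phi\le\phi_1$. This completes the proof of Proposition 2. ∎

### Dynamics away from equilibrium

In case 2, a bound of the same order holds whatever strategies the buyers use. It cannot be avoided by oscillations or by compelling buyers to follow the labels.

**Proposition 3:** Let $\theta=T^{-\beta+o(1)}$ with $1/2<\beta<1$. Fix $0<w<\rho(\beta)$ and set $f_0=\sqrt{2w\log T/(\chi T)}$. For large $T$, under every system, every state with $0<f\le f_0$ satisfies $P_{\rm D}-P_{\rm C}\ge(1-r)\epsilon/2$. Consequently, every trajectory that starts with $f>0$ eventually remains in $f\ge f_0$.

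### Proof of Proposition 3

Take any sequence of systems and states with $0<f\le f_0$. Equation (11) holds with $u=\theta$, $v=f$, and $n=T$. By Eq. (12) and Lemma 2, the buyers' posteriors satisfy $Ep_j^2\le2\theta Z=o(1/T)$. Equations (5) and (8) give $P_{\rm D}-P_{\rm C}\ge(1-r)\epsilon-o(1)$. Because the sequence was arbitrary, the bound is uniform. Hence $\dot f\ge f(1-f)(1-r)\epsilon/2$ whenever $0<f\le f_0$. ∎

## Discussion

Masuda and Nakamura's conclusion that few image scorers are needed [3] can be strengthened considerably. Their threshold is a positive constant. On the scale of powers of $T$, the best threshold is $T^{-1/2}$ for seller-only systems and $T^{-1}$ for general local systems. Their suggestion about the reputations of buyers is supported, on the logarithmic scale, when $\theta\to0$ and $S\theta^2\ge\log T$. For $\theta=T^{-\beta}$ with $1/2<\beta<1$, it fails, because records of buyers are indispensable. These records need not be displayed or used to sanction anyone. They only determine whose complaints count.

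Cheaters persist for two different reasons. In Ref. [3], they make it worthwhile for buyers to heed reputations, much as variation in trustworthiness maintains social awareness in the model of McNamara et al. [13]. This mechanism accounts for the bounds in cases 1 and 4 of Proposition 2. In case 2, cheaters are needed to calibrate the raters. The resulting bound is insensitive to the supply of image scorers: within this range, multiplying $\theta$ by a power of $T$ changes $\phi$ only by a constant factor.

The idea that occasional misconduct serves to test a monitor appears in Rahman's contract theory [14], and Gazzale studied reputations that motivate buyers to share information [15]. Those studies concern the incentives of raters. Our bound arises although scoring is costless and no rater is strategic.

Our methods draw on statistical inference. The contrast between $\theta^2T$ and $\theta T$ parallels that found by Karger, Oh, and Shah [8]. Limits on local algorithms derived from recursions for likelihood ratios on trees are due to Montanari [16] and Hajek, Wu, and Xu [17] in the hidden community problem. Hajek, Wu, and Xu also analyzed message passing for two hidden sets of comparable sizes [18]. In cases 2 and 3, one hidden set can be polynomially rarer than the other. The second moment then gives only the boundary $\beta-1/2$, which is not sharp for $\beta>3/4$. Lemma 2 obtains the full boundary by combining a second moment in one population with a fractional moment in the other. Lemma 1 converts it into a constraint on equilibria and supplies the factor $\tau$.

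Several limitations remain. First, sellers are restricted to C and D. Our systems would not deter a seller who begins to cheat after the trial period. Second, stability is local, and the uncooperative equilibrium of NoBuy and D persists. Third, the results are asymptotic, and the population size tends to infinity before $T$ does. They do not cover algorithms that exploit the cycles of a finite market.

Finally, the lower bounds assume that records start blank and that reports are the only source of information about types. Audits, decoy sellers, or records inherited across generations could calibrate raters without a standing population of undetected cheaters. How much of such outside information is needed to remove the bound is an open question.

## References

1. Klein B, Leffler KB (1981) The role of market forces in assuring contractual performance. J Polit Economy 89: 615–641.
2. Resnick P, Zeckhauser R (2002) Trust among strangers in internet transactions: Empirical analysis of eBay's reputation system. Adv Appl Microeconomics 11: 127–157.
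3. Masuda N, Nakamura M (2012) Coevolution of trustful buyers and cooperative sellers in the trust game. PLoS ONE 7: e44169. arXiv:1103.2648.
4. Dellarocas C (2005) Reputation mechanism design in online trading environments with pure moral hazard. Inf Syst Res 16: 209–230.
5. Chiba-Okabe H, Plotkin JB (2025) The evolution of trust under institutional moral hazard. arXiv:2511.21875.
6. Kido Y, Ohtsubo Y (2026) Reputation and institutional certification as complementary trust mechanisms in a single online market. arXiv:2608.17312.
7. Dawid AP, Skene AM (1979) Maximum likelihood estimation of observer error-rates using the EM algorithm. Appl Stat 28: 20–28.
8. Karger DR, Oh S, Shah D (2014) Budget-optimal task allocation for reliable crowdsourcing systems. Oper Res 62: 1–24.
9. Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. Math Methods Stat 6: 47–69.
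10. Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. Ann Stat 32: 962–994.
11. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58: 13–30.
12. Stout WF (1974) Almost Sure Convergence. New York: Academic Press.
13. McNamara JM, Stephens PA, Dall SRX, Houston AI (2009) Evolution of trust and trustworthiness: social awareness favours personality differences. Proc R Soc B 276: 605–613.
14. Rahman D (2012) But who will monitor the monitor? Amer Econ Rev 102: 2767–2797.
15. Gazzale RS (2005) Giving gossips their due: Information provision in games with private monitoring. Working paper, Williams College.
16. Montanari A (2015) Finding one community in a sparse graph. J Stat Phys 161: 273–299.
17. Hajek B, Wu Y, Xu J (2018) Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. J Appl Probab 55: 325–352.
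18. Hajek B, Wu Y, Xu J (2018) Submatrix localization via message passing. J Mach Learn Res 18(186): 1–52.
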